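\documentclass[final]{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\C}[1]{\mathcal{#1}}

\title{A Short Proof of the Switch Point Derivative Formula
for Boundary-Value Problems\thanks{January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hager (https://doi.org/10.1007/s10589-023-00530-y) proved that in a switched
boundary-value problem, under smoothness and two invertibility assumptions,
differentiating the terminal cost with respect to a switch point gives the
difference of the two Hamiltonians that meet there.
We give a short proof based on variation of constants and a single application
of the contraction mapping principle.
It uses neither shooting, nor differentiable dependence on initial data,
nor an implicit function theorem.
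We assume that the switch points are distinct and interior, that each piece of
the dynamics and its state Jacobian are continuous near a given solution,
that the cost is differentiable, and that the linearized boundary-value problem
is uniquely solvable.
These hypotheses are weaker than Hager's, and his second invertibility
assumption is shown to be equivalent to the first.
\end{abstract}

\begin{keywords}
Switch Point Algorithm, Boundary-value Problems, Costate, Contraction Mapping
\end{keywords}

\begin{AMS}
49K40, 49M37, 34B15
\end{AMS}

\section{Introduction}
The Switch Point Algorithm of Aghaee and Hager \cite{AghaeeHager21} treats a
bang-bang or singular control problem as an optimization over the times at which
the control passes from one feedback law to the next.
Hager \cite{Hager23} carried the underlying gradient formula over to problems
with conditions at both ends of the time interval.
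Here we give a simpler proof of his theorem.

Once the feedback laws are inserted in the dynamics, one is left with vector
fields $\m{F}_0, \ldots, \m{F}_{N-1}$ on $\mathbb{R}^n$.
Given switch points $\g{\sigma} = (\sigma_1, \ldots, \sigma_{N-1})$ with
$0 = \sigma_0 < \sigma_1 < \cdots < \sigma_N = T$, put
$\m{F}^\sigma(\cdot, t) = \m{F}_i(\cdot, t)$ for
$t \in (\sigma_i, \sigma_{i+1})$.
The state solves
\begin{equation}\label{BVP}
\dot{\m{y}}(t) = \m{F}^\sigma(\m{y}(t), t), \quad
\m{y}_I(0) = \m{b}_I, \quad \m{y}_E(T) = \m{b}_E,
\end{equation}
and its cost is $C(\m{y}(T))$.
The index sets $I, E \subset \{1, \ldots, n\}$ satisfy $|I| + |E| = n$,
and their complements are $J$ and $F$ respectively.

Fix switch points $\m{s}$ and a solution $\m{x}$ of (\ref{BVP}) for
$\g{\sigma} = \m{s}$.
Write $\m{F} = \m{F}^s$ and $\m{A}(t) = \nabla_x \m{F}(\m{x}(t), t)$,
and define $\g{\Phi}$ by $\dot{\g{\Phi}} = \m{A}\g{\Phi}$,
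$\g{\Phi}(0) = \m{I}$.
The costate is a row vector satisfying
\begin{equation}\label{costate}
\dot{\m{p}}(t) = -\m{p}(t)\m{A}(t), \quad
\m{p}_J(0) = \m{0}, \quad \m{p}_F(T) = \nabla_F C(\m{x}(T)).
\end{equation}
Suppose that each $\m{F}_i$ and $\nabla_x \m{F}_i$ is continuous near the
corresponding arc of $\m{x}$, that $C$ is differentiable at $\m{x}(T)$,
and that the square block $\g{\Phi}_{EJ}(T)$ is invertible.
We prove that for $\g{\sigma}$ near $\m{s}$, problem (\ref{BVP}) has exactly one
solution near $\m{x}$, and that its cost $C(\g{\sigma})$ is differentiable at
$\m{s}$ with
\begin{equation}\label{DC}
\frac{\partial C}{\partial s_i}(\m{s}) =
H_{i-1}(\m{x}(s_i), \m{p}(s_i), s_i) - H_i(\m{x}(s_i), \m{p}(s_i), s_i),
\quad 0 < i < N,
\end{equation}
where $H_i(\m{x}, \m{p}, t) = \m{p}\m{F}_i(\m{x}, t)$.
This contains \cite[Thm.~5.1]{Hager23}.

The proof in \cite{Hager23} is by shooting.
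It differentiates the solution of a nonlinear initial-value problem,
compares three fundamental matrices in order to apply a quantitative inverse
function theorem, and then estimates a linearization error separately before,
between, and after the old and new switch points.
We take the whole change in the trajectory as the unknown, and invert only the
linearization at $\m{x}$.
Moving the switch points a total distance $h$ alters the vector field on a set
of times of measure $h$, which is a small perturbation in $L^1$.
One Lipschitz estimate, (\ref{key}) below, then yields the existence of the
perturbed state, its stability, and the error term in the derivative.

For a free terminal state, formulas of the type (\ref{DC}) appear in
\cite{AghaeeHager21, Egerstedt06, HagerRostamian87}.
Switching time optimization with endpoint constraints is studied through forward
sensitivities in \cite{Maurer05, Vossen10}, and adjoint sensitivities for smooth
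and hybrid boundary-value problems are developed in \cite{DankowiczSieber}.
The ingredients used here are classical.
Inverting a linear boundary-value problem by a Green's operator is standard
\cite{Ascher95}.
The contraction is of the kind used to prove inverse function theorems
\cite{DontchevRockafellar}, and \cite[Prop.~2.1]{Hager23} is a finite-dimensional
result of that family.
Measuring a change of control in $L^1$ is familiar from needle variations
\cite{DmitrukOsmolovskii}.
Pairing the costate with the exact change in the state is the increment method
of Rozonoer \cite{Rozonoer59}, which Vasilieva \cite{Vasilieva04} used to derive
a maximum principle for problems with boundary conditions.
Our contribution is to combine these ideas so that no theory of nonlinear
initial-value problems is needed.

Section~\ref{linear} solves the linearized state and costate equations,
Section~\ref{stability} constructs the perturbed state,
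and Section~\ref{derivative} deduces (\ref{DC}).
Section~\ref{comparison} compares the hypotheses and the argument with
earlier work.

{\bf Notation and Terminology.}
We fix a norm $\|\cdot\|$ on $\mathbb{R}^n$ and use the induced norm for
matrices.
For functions on $[0, T]$, the supremum norm is $\|\cdot\|_\infty$ and the
$L^1$ norm is $\|\cdot\|_1$.
The continuous functions $\m{z} : [0, T] \rightarrow \mathbb{R}^n$ with
$\|\m{z}\|_\infty \le r$ form a complete metric space $\C{Z}_r$.
Index sets used as subscripts select components of a vector, or rows and columns
of a matrix.
Gradients are rows, and a $0 \times 0$ matrix counts as invertible.
Solutions of differential equations are absolutely continuous and satisfy the
equation almost everywhere.

\section{An Existence Result for the Linearized Problem}
\label{linear}
The regularity required of the dynamics is as follows.

{\it Dynamics Continuity.}
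For some $\rho > 0$ and each $0 \le i < N$, both $\m{F}_i$ and
$\nabla_x \m{F}_i$ exist and are continuous on the compact tube
\[
\C{T}_i = \{ (\g{\chi}, t) :
t \in [s_i - \rho, s_{i+1} + \rho] \cap [0, T], \;
\|\g{\chi} - \m{x}(t)\| \le \rho \}.
\]

From now on we assume this property and the differentiability of $C$ at
$\m{x}(T)$.
We decrease $\rho$ so that $2\rho < s_{i+1} - s_i$ for every $i$.
Since $\m{A}$ is bounded and piecewise continuous, $\g{\Phi}$ and
$\g{\Phi}^{-1}$ exist and are continuous on $[0, T]$.

\begin{proposition}\label{green}
Suppose that $\g{\Phi}_{EJ}(T)$ is invertible.
For each $\m{w} \in L^1$, the problem
\begin{equation}\label{LBVP}
\dot{\m{z}} = \m{A}\m{z} + \m{w}, \quad
\m{z}_I(0) = \m{0}, \quad \m{z}_E(T) = \m{0}
\end{equation}
has a unique solution $\m{z} = \C{G}\m{w}$.
The map $\C{G}$ is linear, and
$\|\C{G}\m{w}\|_\infty \le \gamma \|\m{w}\|_1$ for some constant $\gamma$.
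Moreover, $(\ref{costate})$ has a unique solution $\m{p}$, and
\begin{equation}\label{dual}
\nabla C(\m{x}(T)) \, (\C{G}\m{w})(T) = \int_0^T \m{p}(t)\m{w}(t) \, dt .
\end{equation}
\end{proposition}

\begin{proof}
The general solutions of the two differential equations are
\[
\m{z}(t) = \g{\Phi}(t) \Big[ \m{z}(0) +
\int_0^t \g{\Phi}(\tau)^{-1}\m{w}(\tau) \, d\tau \Big],
\qquad
\m{p}(t) = \m{p}(T)\g{\Phi}(T)\g{\Phi}(t)^{-1}.
\]
With $\m{z}_I(0)$ and $\m{p}_F(T)$ as prescribed, the remaining conditions
$\m{z}_E(T) = \m{0}$ and $\m{p}_J(0) = \m{0}$ read
\begin{align*}
\g{\Phi}_{EJ}(T) \, \m{z}_J(0) &=
-\Big[ \g{\Phi}(T) \int_0^T \g{\Phi}(\tau)^{-1}\m{w}(\tau) \, d\tau \Big]_E, \\
\m{p}_E(T) \, \g{\Phi}_{EJ}(T) &= -\nabla_F C(\m{x}(T)) \, \g{\Phi}_{FJ}(T).
\end{align*}
Both systems are uniquely solvable.
The resulting $\m{z}_J(0)$, and hence $\m{z}$, is linear in $\m{w}$ and bounded
by a constant times $\|\m{w}\|_1$.
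To get (\ref{dual}), integrate $\frac{d}{dt}(\m{p}\m{z}) = \m{p}\m{w}$
over $[0, T]$; the boundary conditions give $\m{p}(0)\m{z}(0) = 0$ and
$\m{p}(T)\m{z}(T) = \nabla C(\m{x}(T))\m{z}(T)$.
\end{proof}

\section{Stability with Respect to the Switch Points}
\label{stability}
Let $h = \sum_i |\sigma_i - s_i|$, and suppose that $h \le \rho$.
The intervals with endpoints $s_i$ and $\sigma_i$ are disjoint, their union $S$
has measure $h$, and $\m{F}^\sigma(\cdot, t) = \m{F}(\cdot, t)$ for
$t \notin S$.
For $\m{z} \in \C{Z}_\rho$, define the bounded, piecewise continuous function
\[
\C{R}_\sigma(\m{z})(t) = \m{F}^\sigma(\m{x}(t) + \m{z}(t), t)
- \m{F}(\m{x}(t), t) - \m{A}(t)\m{z}(t).
\]
Then $\m{x} + \m{z}$ solves (\ref{BVP}) if and only if $\m{z}$ solves
(\ref{LBVP}) with $\m{w} = \C{R}_\sigma(\m{z})$.

Let $\beta$ bound $\|\m{F}_i\|$ and $\|\nabla_x \m{F}_i\|$ on $\C{T}_i$ for
all $i$.
Let $\omega(r)$ be the maximum of
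$\|\nabla_x \m{F}_i(\g{\chi}, t) - \nabla_x \m{F}_i(\m{x}(t), t)\|$
over all $i$ and all $(\g{\chi}, t) \in \C{T}_i$ with
$\|\g{\chi} - \m{x}(t)\| \le r$.
By uniform continuity,
\[
\epsilon(r) := T\omega(r) + 2\beta r \rightarrow 0
\quad \mbox{as } r \rightarrow 0.
\]
Take $h \le r \le \rho$.
On the ball $\|\m{v}\| \le r$, the Jacobian of
$\m{v} \mapsto \m{F}^\sigma(\m{x}(t) + \m{v}, t) - \m{A}(t)\m{v}$
has norm at most $\omega(r)$ when $t \notin S$, and at most $2\beta$ when
$t \in S$.
The mean value inequality, integrated over $t$, gives
\begin{equation}\label{key}
\|\C{R}_\sigma(\m{z}) - \C{R}_\sigma(\tilde{\m{z}})\|_1 \le
\epsilon(r) \|\m{z} - \tilde{\m{z}}\|_\infty
\quad \mbox{for } \m{z}, \tilde{\m{z}} \in \C{Z}_r, \;\; h \le r \le \rho.
\end{equation}
Also, $\C{R}_\sigma(\m{0})$ vanishes outside $S$, so
$\|\C{R}_\sigma(\m{0})\|_1 \le 2\beta h$.

\begin{lemma}\label{stable}
If $\g{\Phi}_{EJ}(T)$ is invertible, then there are constants $r_0, c > 0$
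such that whenever $ch \le r_0$, problem $(\ref{BVP})$ has exactly one solution
$\m{x}^\sigma = \m{x} + \m{z}$ with $\m{z} \in \C{Z}_{r_0}$.
It satisfies $\m{z} = \C{G}\C{R}_\sigma(\m{z})$ and $\|\m{z}\|_\infty \le ch$.
\end{lemma}

\begin{proof}
Choose $r_0 \in (0, \rho]$ with $\gamma\epsilon(r_0) \le 1/2$, and let
$c = \max\{1, 4\beta\gamma\}$.
By Proposition~\ref{green}, the solutions in question correspond to the fixed
points of $\C{G}\C{R}_\sigma$ in $\C{Z}_{r_0}$.
By (\ref{key}), this map has Lipschitz constant $1/2$ on $\C{Z}_{r_0}$.
Hence, for $\m{z} \in \C{Z}_{r_0}$,
\begin{equation}\label{self}
\|\C{G}\C{R}_\sigma(\m{z})\|_\infty \le
\gamma\|\C{R}_\sigma(\m{0})\|_1 + \tfrac{1}{2}\|\m{z}\|_\infty \le
\tfrac{1}{2} ch + \tfrac{1}{2}\|\m{z}\|_\infty \le r_0 .
\end{equation}
Thus $\C{G}\C{R}_\sigma$ is a contraction of $\C{Z}_{r_0}$ into itself and has
exactly one fixed point.
At that point, (\ref{self}) gives $\|\m{z}\|_\infty \le ch$.
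\end{proof}

\section{Objective Derivative with Respect to the Switch Points}
\label{derivative}
The derivative comes from using (\ref{key}) once more, now on the ball of
radius $ch$.

\begin{theorem}\label{main}
Let $\m{x}$ solve $(\ref{BVP})$ for the switch points
$0 = s_0 < s_1 < \cdots < s_N = T$.
Suppose that Dynamics Continuity holds, $C$ is differentiable at $\m{x}(T)$,
and $\g{\Phi}_{EJ}(T)$ is invertible.
Then $(\ref{costate})$ has a unique solution $\m{p}$, and for $\g{\sigma}$ near
$\m{s}$, problem $(\ref{BVP})$ has a unique solution $\m{x}^\sigma$ in a fixed
uniform neighborhood of $\m{x}$.
The cost $C(\g{\sigma}) := C(\m{x}^\sigma(T))$ is differentiable at $\m{s}$,
jointly in all the switch points, and its partial derivatives are given by
$(\ref{DC})$.
\end{theorem}

\begin{proof}
Proposition~\ref{green} and Lemma~\ref{stable} supply $\m{p}$ and
$\m{x}^\sigma = \m{x} + \m{z}$, where
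$\m{z} = \C{G}\C{R}_\sigma(\m{z})$ and $\|\m{z}\|_\infty \le ch$ with $c \ge 1$.
By (\ref{key}) with $r = ch$,
\[
\|\C{R}_\sigma(\m{z}) - \C{R}_\sigma(\m{0})\|_1 \le \epsilon(ch) \, ch = o(h)
\quad \mbox{as } h \rightarrow 0.
\]
Use in turn the differentiability of $C$, the identity (\ref{dual}), and this
estimate together with the boundedness of $\m{p}$:
\begin{align*}
C(\m{x}^\sigma(T)) - C(\m{x}(T))
&= \nabla C(\m{x}(T))\m{z}(T) + o(h) \\
&= \int_0^T \m{p} \, \C{R}_\sigma(\m{z}) \, dt + o(h)
 = \int_0^T \m{p} \, \C{R}_\sigma(\m{0}) \, dt + o(h).
\end{align*}
Between $s_i$ and $\sigma_i$, the function $\C{R}_\sigma(\m{0})$ equals
$\m{F}_{i-1}(\m{x}(t), t) - \m{F}_i(\m{x}(t), t)$ if $\sigma_i > s_i$,
and the negative of this if $\sigma_i < s_i$.
Outside $S$ it is zero.
So, with oriented integrals,
\[
C(\g{\sigma}) - C(\m{s}) = \sum_{i=1}^{N-1} \int_{s_i}^{\sigma_i}
\m{p}(t) \big[ \m{F}_{i-1}(\m{x}(t), t) - \m{F}_i(\m{x}(t), t) \big] \, dt
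+ o(h).
\]
The $i$-th integrand is continuous at $s_i$, where its value is the right side
of (\ref{DC}).
The $i$-th integral is therefore $\sigma_i - s_i$ times that value, plus $o(h)$.
\end{proof}

\section{Comparison with Earlier Work}
\label{comparison}
Nothing in this section is used in the proof of Theorem~\ref{main}.

{\it Hypotheses.}
Theorem~5.1 of \cite{Hager23} is stated for $N = 2$.
It assumes that $C$ is continuously differentiable and that, on the tubes,
each $\m{F}_i$ is continuously differentiable in state and time with
$\nabla_x \m{F}_i$ Lipschitz in the state.
These conditions imply ours.
In addition to $\g{\Phi}_{EJ}(T)$, it requires $\g{\Psi}_{FI}(T)$ to be
invertible, where $\dot{\g{\Psi}} = -\m{A}\tr\g{\Psi}$ and
$\g{\Psi}(0) = \m{I}$.
The two requirements are equivalent.
Indeed, consider $\dot{\m{p}} = -\m{p}\m{A}$ with $\m{p}_J(0) = \m{0}$ and
$\m{p}_F(T) = \m{0}$.
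In terms of the initial value this problem is
$\g{\Psi}_{FI}(T)\m{p}_I(0)\tr = \m{0}$, and in terms of the terminal value it is
$\m{p}_E(T)\g{\Phi}_{EJ}(T) = \m{0}$.
Hence each of the two square matrices is invertible exactly when
$\m{p} = \m{0}$ is the only solution.

{\it The branch of solutions.}
In \cite{Hager23} the perturbed state is singled out by having its initial value
near $\m{x}(0)$.
This selects our $\m{x}^\sigma$, so the two theorems concern the same function
$C(\g{\sigma})$.
To see this, let $\m{y}$ solve (\ref{BVP}) with $ch \le r_0$.
As long as $\m{y}$ stays within $r_0$ of $\m{x}$, we have
$\|\dot{\m{y}} - \dot{\m{x}}\| \le
\beta\|\m{y} - \m{x}\| + \|\C{R}_\sigma(\m{0})\|$ almost everywhere,
and Gronwall's inequality gives
\[
\|\m{y}(t) - \m{x}(t)\| \le
e^{\beta T} \big( \|\m{y}(0) - \m{x}(0)\| + 2\beta h \big).
\]
If the right side is less than $r_0$, then the distance never reaches $r_0$,
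and $\m{y} = \m{x}^\sigma$ by Lemma~\ref{stable}.

{\it Other routes.}
We know of no published proof of Hager's theorem other than \cite{Hager23},
although we have not consulted his later monograph \cite{Hager25}.
Two other proofs can be assembled from standard techniques.

The first shows that the terminal state is a $C^1$ function of the initial state
and the switch points, as is done for needle variations in
\cite[Sect.~3]{DmitrukOsmolovskii}.
It then applies the implicit function theorem and introduces the costate.
This can be written briefly, but it rests on three nonlinear results:
existence of nearby trajectories on all of $[0, T]$, their $C^1$ dependence on
the data, and the implicit function theorem.
The estimate (\ref{key}) and Lemma~\ref{stable} replace all three, at about the
cost of the usual proof of the last one alone.

The second rescales each arc to a fixed interval, as in \cite{XuAntsaklis04},
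and applies a Banach space implicit function theorem and the adjoint formula of
\cite[Sect.~2.1]{DankowiczSieber}.
One must then check that the rescaled operator is $C^1$, invert its derivative as
in Proposition~\ref{green}, and reduce the resulting integrals over whole arcs to
values at the switch points by differentiating the Hamiltonian in time.
That route needs time derivatives of the $\m{F}_i$, which
Theorem~\ref{main} does not assume to exist.

\section{Conclusions}
When the dynamics and their state Jacobians are continuous near the trajectory,
the cost is differentiable, and $\g{\Phi}_{EJ}(T)$ is invertible,
the formula (\ref{DC}) at distinct interior switch points follows from one linear
boundary-value problem and one Lipschitz estimate in $L^1$.
On a ball of fixed radius the estimate produces the perturbed state, and on a
ball of radius proportional to the displacement it produces the derivative.
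The same argument covers any number of switch points moving in either direction.

\end{document}
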